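\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\avg}{avg}
\title{Sharp limits on identifying prediction-risk rankings under spatial sampling with fixed joint inclusion probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
A Gaussian field is measured at $n$ of $N$ sites. The observation law, and the conditional inclusion probabilities up to order $m$, are those of simple random sampling. We show that risk rankings can be reversed exactly when $m<\min(n,N-n)$. We find the order of the largest gap in the noise variance, and its exact limit for dense candidates. Even with $m=n-1$, the gap can approach the whole kriging variance. For $m<n$ and $N\geq n+m+2$ we also characterize the pairs of predictors whose risk difference is identified.
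\end{abstract}

\section{Introduction}
When sampling locations depend on the field being measured, kriging need not be the best predictor \citep{diggle2010}. The dependence may act on the configuration as a whole and leave the sampling intensity unchanged \citep[for models of whole designs, see][]{gray2023}. \citet{shirota2026} showed that it can then escape detection entirely. He selects two of four sites by positive mechanisms that share their observation law and conditional site inclusion probabilities, but rank two fixed predictors in opposite orders. His theorem gives a strictly positive gap. It makes no claim about the size of the gap, its persistence under heavy noise, or other pairs of predictors. We ask how large the ambiguity can be, and how much knowledge of the design removes it.

We answer these questions for samples of $n$ among $N$ sites, with conditional joint inclusion probabilities fixed up to any order $m$. Reversal is possible exactly when $m<\min(n,N-n)$. On the boundary $N=n+m+1$, which contains the four-site example, the largest gap has order $(1+\tau^2)^{-1}$, where $\tau^2$ is the noise variance. With one more candidate it is bounded away from zero (Theorem~\ref{thm:threshold}). As the candidates fill the domain, the largest gap under a two-sided bound on the selection probabilities converges to an explicit constant, uniformly in $\tau$. Under positivity alone and without noise, one predictor can have less than $\varepsilon$ times the risk of kriging under one mechanism, and more than $4-\varepsilon$ times that risk under an indistinguishable one (Theorem~\ref{thm:dense}). These limits are the same for every $m<n$. Finally, beyond the boundary, a risk difference is identified only when the two predictors differ, at unsampled sites, by a sum of terms involving $m$ observations each (Theorem~\ref{thm:pairs}).

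That observed data cannot in general exclude nonignorable selection is classical \citep{little1993,molenberghs2008}. From \citet{shirota2026} we take the affine risk path and the device of dividing a compactly supported function by the Gaussian density. Perturbations that preserve inclusion probabilities are the trades of design theory \citep{graver1973,graham1980}; for their role in sampling, see \citet{wynn1977}. Our dense construction stores a summary of the kriging residual in a modular sum of site labels. This is additive secret sharing \citep{karnin1983}, and hiding a message without changing an observed law is the aim of perfectly secure steganography \citep{cachin2004}. The encoding preserves the observation law only approximately. The main technical step is a correction, small in the supremum norm, that restores the law exactly and disturbs no inclusion constraint.

\section{Observation structure, trades and risk}
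Let $\mathcal D\subset\mathbb R^d$ be compact and let $\mu$ be a probability measure with support $\mathcal D$. Let $Z$ be a measurable centered Gaussian field with known continuous covariance $k$. The target is $T=Z(\cdot)\in L^2(\mu)$. At candidates $S=(a_1,\ldots,a_N)$, the vector $X=Z(S)$ has positive definite covariance $K$ and density $\phi_K$. Gaussian regression gives
\[
 \E[T\mid X]=\sum_iH_iX_i,\qquad H(v)=k(v,S)K^{-1}.
\]
The $H_i$ are continuous and $H_i(a_j)=1\{i=j\}$, so they are linearly independent in $L^2(\mu)$. Measurements are $Y_i=X_i+\epsilon_i$, where the errors are independent $N(0,\tau^2)$ variables, independent of the field and the selection, and $0\leq\tau<\infty$.

Fix $1\leq n<N$, let $\cR$ consist of the $n$-subsets of $[N]=\{1,\ldots,N\}$, and write $\avg_r=|\cR|^{-1}\sum_{r\in\cR}$. Given the field, a mechanism draws $R=r$ with probability $q_r(X)$, and $(R,Y_R)$ is observed. The subscript $0$ refers to simple random sampling, $q_r=1/|\cR|$. For $m\geq0$, let $\cQ_m$ be the class of mechanisms satisfying
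\begin{equation}\label{eq:class}
 P_q(\sigma\subset R\mid X)=P_0(\sigma\subset R)\quad(|\sigma|\leq m),\qquad
 P_q(R=r,Y_r\in dy)=P(Y_r\in dy)/|\cR|.
\end{equation}
Unsubscripted probabilities and expectations refer to the law before selection.

A vector $s\in\mathbb R^{\cR}$ is an \emph{$m$-trade} if $\sum_{r\supset\sigma}s_r=0$ whenever $|\sigma|\leq m$. For an example, choose $m+1$ disjoint pairs $(u_i,j_i)$ and $n-m-1$ further sites. If $r$ consists of the further sites and one member of each pair, set $s_r=(-1)^{\#\{i:\,j_i\in r\}}$; otherwise set $s_r=0$. This \emph{pod} uses $n+m+1$ sites. It is an $m$-trade because any $\sigma$ with $|\sigma|\leq m$ misses one of the pairs, and switching within that pair changes the sign.

An \emph{$m$-tilt} is a bounded measurable map $h:\mathbb R^N\to\mathbb R^{\cR}$ such that, almost surely,
\begin{equation}\label{eq:tilt}
 h(X)\text{ is an $m$-trade},\qquad \E[h_r(X)\mid X_r]=0\quad(r\in\cR).
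\end{equation}
Then $q=(1+h)/|\cR|$ belongs to $\cQ_m$ if and only if $h$ is an $m$-tilt with $h\geq-1$. Indeed, the second condition in \eqref{eq:class} says that the signed measure $\E[h_r;X_r\in dx]$ vanishes after convolution with the error law, whose Fourier transform has no zeros. In particular, $\cQ_m$ does not depend on $\tau$.

The kriging predictor is $I_r=\E[T\mid Y_r]$. Under $q=(1+h)/|\cR|\in\cQ_m$, the posterior mean is $I_r+\E[Th_r\mid Y_r]$. Put $\zeta_r=\E[T\mid X]-\E[T\mid X_r]$, which is independent of $X_r$. By \eqref{eq:tilt} and independence of the errors,
\begin{equation}\label{eq:shift}
 \E[Th_r\mid Y_r]=\E[D_r\mid Y_r],\qquad D_r:=\E[Th_r\mid X_r]=\E[\zeta_rh_r\mid X_r].
\end{equation}
For a square-integrable predictor $F=(F_r(Y_r))_r$, let $\Risk_q(F)=\E_q\|T-F_R\|^2$. Expand $\avg_r\E[(1+h_r)\|T-F_r\|^2]$. Since $\sum_rh_r=0$ and $\E[h_r\mid Y_r]=0$, we obtain
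\begin{equation}\label{eq:risk}
 \Risk_q(F)=\Risk_0(F)-2\avg_r\E\ip{F_r}{\E[Th_r\mid Y_r]}.
\end{equation}
For a fixed predictor $J=I+d$, it follows that
\begin{equation}\label{eq:delta}
 \Delta_q:=\Risk_q(I)-\Risk_q(J)=\avg_r\E\bigl\{2\ip{d_r}{\E[Th_r\mid Y_r]}-\|d_r\|^2\bigr\}.
\end{equation}

For $v\in\mathcal D^n$, let $\Sigma(v)$ be the covariance operator of $T-\E[T\mid Z(v)]$, and let $\lambda(v)$ be its largest eigenvalue. We write $\Sigma_r,\lambda_r$ when $v$ lists the sites of $r$.

We shall use the vector form of Gebelein's inequality \citep[Chapter~10]{janson1997}. If $G,G'$ are jointly Gaussian vectors with largest canonical correlation $\rho$, then
\begin{equation}\label{eq:geb}
 \E\bigl\|\E[f(G)\mid G']-\E f(G)\bigr\|^2\leq\rho^2\,\E\|f(G)\|^2 .
\end{equation}
The Hilbert-valued statement follows from the scalar one by summing over an orthonormal basis.

\section{The identification threshold and the effect of noise}
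Let $h$ be an $m$-tilt with $|h_r|\leq1$, and let $0<\kappa<1$. Consider the positive mechanisms
\begin{equation}\label{eq:path}
 q^t_r=(1+t\kappa h_r)/|\cR|,\qquad -1\leq t\leq1,
\end{equation}
all of which lie in $\cQ_m$. Let $J$ be the posterior mean under $q^1$, held fixed as $t$ varies. By \eqref{eq:delta},
\begin{equation}\label{eq:ranking}
 \Delta_{q^t}=(2t-1)\kappa^2A(h,\tau),\qquad A(h,\tau)=\avg_r\E\bigl\|\E[Th_r\mid Y_r]\bigr\|^2.
\end{equation}
The endpoints rank $I$ and $J$ in opposite orders whenever $A(h,\tau)>0$. Define the largest gap by
\[
 \Gamma_{N,m}(\tau)=\sup\{A(h,\tau):\ h\text{ is an $m$-tilt},\ |h_r|\leq1\}.
\]
Theorem~1 of \citet{shirota2026} shows, by a smooth compactly supported tilt, that $\Gamma_{4,1}(\tau)>0$ when $n=2$ and $\mu$ is Lebesgue measure on $[0,1]$.

\begin{theorem}\label{thm:threshold}
We always have $\Gamma_{N,m}(\tau)\leq(2/\pi)\avg_r\lambda_r$. Moreover, there are constants $0<c\leq C<\infty$, not depending on $\tau$, for which the following hold.
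\begin{enumerate}
\item[(a)] If $m\geq\min(n,N-n)$, then $\cQ_m$ contains only simple random sampling, so every risk is identified.
\item[(b)] If $m<n$ and $N=n+m+1$, then $c/(1+\tau^2)\leq\Gamma_{N,m}(\tau)\leq C/(1+\tau^2)$ for all $\tau\geq0$.
\item[(c)] If $m<n$ and $N\geq n+m+2$, then $c\leq\Gamma_{N,m}(\tau)\leq C$ for all $\tau\geq0$.
\end{enumerate}
In (b) and (c), a single tilt with components in $C_c^\infty(\mathbb R^N)$ gives the lower bound for all $\tau$.
\end{theorem}
\begin{proof}
Let $|h_r|\leq1$ and let $e\in L^2(\mu)$ be a unit vector. Since $\zeta_r$ is Gaussian, independent of $X_r$, and has covariance at most $\Sigma_r$, almost surely
\[
 |\ip{D_r}{e}|\leq\E|\ip{\zeta_r}{e}|\leq(2\lambda_r/\pi)^{1/2}.
\]
A countable dense set of $e$ gives $\|D_r\|^2\leq2\lambda_r/\pi$. The general upper bound follows from \eqref{eq:shift} and Jensen's inequality.

For (a), we show that every $m$-trade $s$ is zero. If $m\geq n$, take $\sigma=r$ in the definition. If $m\geq N-n$, note that $r$ is the only sample disjoint from $[N]\setminus r$. Inclusion--exclusion gives
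\begin{equation}\label{eq:ie}
 s_r=\sum_{\sigma\subset[N]\setminus r}(-1)^{|\sigma|}\sum_{r'\supset\sigma}s_{r'}=0.
\end{equation}

For the lower bounds, choose an even, nonnegative, nonzero $\psi\in C_c^\infty(\mathbb R)$ and put $\Psi(x)=\prod_i\psi(x_i)$. Let $s$ be a pod of order $m$. In both constructions below, $c_0>0$ is small enough that $|h_r|\leq1$.

In case (c), some site $j$ is not used by the pod. Set $h_r(x)=c_0s_rx_j\Psi(x)/\phi_K(x)$. If $s_r\neq0$ then $j\notin r$, and integration over $x_j$ verifies \eqref{eq:tilt}. For such $r$,
\[
 \E[Th_r]=\sum_iH_i\E[X_ih_r]=c_0s_rH_j\int x_j^2\Psi(x)\,dx\neq0.
\]
Jensen's inequality gives $A(h,\tau)\geq\avg_r\|\E[Th_r]\|^2>0$, and this bound does not involve $\tau$.

In case (b), let $(u,j)$ be one of the pairs of the pod, and set $h_r(x)=c_0s_rx_ux_j\Psi(x)/\phi_K(x)$. Every $r$ with $s_r\neq0$ omits $u$ or $j$, so $h$ is again a tilt. Choose such an $r$ containing $u$. Then
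\[
 \E[Y_uTh_r]=\E[X_uTh_r]=c_0s_rH_j\int x_u^2x_j^2\Psi(x)\,dx\neq0.
\]
By the Cauchy--Schwarz inequality, $\E\|\E[Th_r\mid Y_r]\|^2\geq\|\E[Y_uTh_r]\|^2/(K_{uu}+\tau^2)$. This proves the lower bound.

For the upper bound in (b), let $h$ be any $m$-tilt with $|h_r|\leq1$. For each $j$, the vector $(\E[X_jh_r])_r$ is an $m$-trade that vanishes when $j\in r$. It is therefore an $m$-trade on the other $N-1=n+m$ sites, and is zero by \eqref{eq:ie}. Hence $\E D_r=\sum_jH_j\E[X_jh_r]=0$. The squared largest canonical correlation of $X_r$ and $Y_r$ is at most $\|K\|/(\|K\|+\tau^2)$. Thus \eqref{eq:shift} and \eqref{eq:geb} give
\[
 A(h,\tau)\leq\frac{\|K\|}{\|K\|+\tau^2}\,\frac2\pi\avg_r\lambda_r.\qedhere
\]
\end{proof}

With two sites selected from four and site inclusions fixed, no construction can therefore give a gap that is uniform in the noise. With five candidates, one can. The reason is that, beyond the boundary, the selected configuration alone can shift the field mean. On the boundary, the shift is available only in combination with the measurements.

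\section{Dense candidates and the size of the gap}\label{sec:dense}
Fix $n$ and let $N\to\infty$ along candidate sets whose empirical measures converge weakly to $\mu$. Assume that $(Z(v_1),\ldots,Z(v_{2n}))$ has nonsingular covariance for $\mu^{\otimes2n}$-almost every $(v_1,\ldots,v_{2n})$. This holds when $\mu$ has no atoms and $k$ is strictly positive definite, as for Mat\'ern and squared exponential covariances. It also holds for Brownian motion on $[0,1]$ with Lebesgue measure. Define the positive constants
\[
 \Lambda=\int\lambda\,d\mu^{\otimes n},\qquad V=\int\tr\Sigma\,d\mu^{\otimes n}.
\]
Thus $V$ is the integrated kriging variance for $n$ independent sites with law $\mu$, measured without error.

\begin{theorem}\label{thm:dense}
Fix $0\leq m<n$ and $0<\kappa<1$. As $N\to\infty$, the following limits hold uniformly in $\tau\geq0$ and $t\in[-1,1]$.
\begin{enumerate}
\item[(a)] $\Gamma_{N,m}(\tau)\to2\Lambda/\pi$. There are $(n-1)$-tilts with $|h_r|\leq1$, not depending on $\tau$, whose paths \eqref{eq:path} satisfy
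\[
 \Delta_{q^t}\to(2t-1)\kappa^2\,2\Lambda/\pi.
\]
\item[(b)] There are mechanisms $q^t\in\cQ_{n-1}$, not depending on $\tau$, with $q^t_r\geq(1-\kappa)/|\cR|$ and $q^0_r=1/|\cR|$, such that for the posterior mean $J$ under $q^1$,
\[
 \Delta_{q^t}\to(2t-1)\kappa^2V.
\]
\end{enumerate}
For both families, $\Risk_{q^t}(I)-\Risk_0(I)\to0$. When $\tau=0$, we have $\Risk_0(I)\to V$, so the family in (b) satisfies
\begin{equation}\label{eq:ratio}
 \Risk_{q^t}(J)/\Risk_{q^t}(I)\to1-(2t-1)\kappa^2.
\end{equation}
\end{theorem}

The constraints \eqref{eq:class} hold exactly for each $N$. Only the values of the risks are asymptotic.

The proof uses the following arrangement. Fix an integer $L\geq2$. Choose disjoint \emph{clusters} of $L$ candidates that cover $N-o(N)$ candidates and whose largest diameter tends to zero. To obtain them, partition $\mathcal D$ into finitely many cells of diameter at most $\eta$, group the candidates in each cell leaving fewer than $L$ over, and let $\eta\to0$ slowly. Let $\omega_N^2$ be the largest value of $\Var(X_i-X_{i'})$ with $i,i'$ in one cluster. Uniform continuity of $k$ gives $\omega_N\to0$.

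Label the sites in each cluster by $\mathbb Z_L$. A \emph{block} $B$ is a set of $n$ clusters, listed in a fixed order $U_1,\ldots,U_n$. Write $r\in B$ if $r$ has one site in each of them, and regard such an $r$ also as an element of $U_1\times\cdots\times U_n$. Let $\ell(r)\in\mathbb Z_L$ be the sum of its labels. Each sample is in at most one block, and the fraction of samples in no block tends to zero. Let $r_B\in B$ have all labels zero, and put
\[
 W^B=X-\E[X\mid X_{r_B}],\qquad \zeta_B=\zeta_{r_B}=\sum_iH_iW^B_i .
\]

\begin{lemma}\label{lem:code}
For each large $N$ and each block $B$, let $Q_B$ be any measurable function of $W^B$ that is uniformly distributed on $\mathbb Z_L$. Put $\theta_r=\E[\zeta_B\mid Q_B=\ell(r)]$ for $r\in B$, and $\theta_r=0$ for $r$ in no block. Then there are $(n-1)$-tilts with $-1\leq h_r\leq L-1$ such that
\begin{equation}\label{eq:code}
 \avg_r\E\|D_r-\theta_r\|^2\to0.
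\end{equation}
\end{lemma}
\begin{proof}
For $r\in B$, define
\[
 g^0_r=L\,1\{Q_B=\ell(r)\}-1,\qquad\text{so that}\qquad \E g^0_r=0,\quad \E[\zeta_Bg^0_r]=\theta_r.
\]
Fix $\delta>0$ and $M>0$. In this proof, $C$ may depend on $k,n,L,\delta,M$, but not on $N$, $B$ or $Q_B$. We take $N$ large throughout.

\emph{Step 1: most blocks are well conditioned.} Let $\mathcal J_B$ be the set of $j\in[N]^n$ such that, for every $u\in B$, the covariance matrix of the $2n$-vector $(X_u,X_j)$ has smallest eigenvalue at least $\delta$. Such a $j$ has distinct entries, all outside the clusters of $B$. Call $B$ \emph{good} if $|\mathcal J_B|\geq N^n/2$.

Let $\beta(\delta)$ be the $\mu^{\otimes2n}$-measure of the closed set of $2n$-tuples whose covariance has smallest eigenvalue at most $2\delta$. By assumption, $\beta(\delta)\to0$ as $\delta\to0$. By weak convergence, at most a fraction $\beta(\delta)+o(1)$ of $(u,j)\in[N]^{2n}$ have their locations in this set. By Markov's inequality, all but a fraction $2\beta(\delta)+o(1)$ of $u\in[N]^n$ therefore have smallest eigenvalue above $2\delta$ for at least half of all $j$. A block containing such a $u$, in any order, is good, because moving $u$ within its block changes the covariance matrix by $O(\omega_N)$. Hence at most a fraction $2\beta(\delta)+o(1)$ of samples lie outside good blocks.

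\emph{Step 2: the error in the observation law is uniformly small.} Put $\chi(z)=\min\{1,(M+1-z)_+\}$. For $u$ in a good block, with $U=U_1\cup\cdots\cup U_n$, set
\[
 g_u=g^0_u\,\chi\bigl(\max_{i\in U}|X_i|\bigr).
\]
Set $g_r=0$ for all other samples. As one site $u_p$ runs through $U_p$ with the others fixed, $\ell(u)$ runs through $\mathbb Z_L$. Thus $\sum_{u_p\in U_p}g_u=0$. A set of at most $n-1$ sites misses some cluster of each block, so $g$ is an $(n-1)$-trade.

Let $f_u$ be the Lebesgue density of the signed measure $\E[g_u;X_u\in dx]$. Taking the marginal on the other $n-1$ coordinates in $\sum_{u_p}g_u=0$ gives
\begin{equation}\label{eq:compat}
 \sum_{u_p\in U_p}\int f_u(x)\,dx_p=0\quad\text{almost everywhere},\qquad p=1,\ldots,n.
\end{equation}
We claim that
\begin{equation}\label{eq:small}
 |f_u(x)|\leq C\omega_N\,1\{\|x\|_\infty\leq M+1\}.
\end{equation}
Write $X_i=\alpha_iX_{r_B}+W_i$, where $W=W^B$ and $\alpha_i$ is a row vector. Let $e_p$ be the $p$th coordinate row. For $i\in U_p$, the variable $(\alpha_i-e_p)X_{r_B}+W_i$ has variance at most $\omega_N^2$, and its two terms are independent. Consequently
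\[
 \Var W_i\leq\omega_N^2,\qquad \delta|\alpha_i-e_p|^2\leq\omega_N^2.
\]
The matrix $\alpha_u$ with rows $\alpha_{u_1},\ldots,\alpha_{u_n}$ is therefore within $1/2$ of the identity in operator norm. Let $\phi_B$ be the density of $X_{r_B}$. Conditioning on $W$, which determines $g_u^0$ and is independent of $X_{r_B}$, gives $f_u(x)=\E[g^0_u\Phi_x(W_U)]$, where
\[
 \Phi_x(w)=\frac{\phi_B(z)}{|\det\alpha_u|}\,\chi\bigl(\max_{i\in U}|\alpha_iz+w_i|\bigr),\qquad z=\alpha_u^{-1}(x-w_u).
\]
This vanishes when $\|x\|_\infty>M+1$. The covariance of $X_{r_B}$ has eigenvalues at least $\delta$, so $\phi_B$ and its gradient are bounded by $C$. Hence $\Phi_x$ is $C$-Lipschitz, uniformly in $x$. Since $\E g^0_u=0$,
\[
 |f_u(x)|=\bigl|\E[g^0_u\{\Phi_x(W_U)-\Phi_x(0)\}]\bigr|\leq C\,\E|W_U|\leq C\omega_N,
\]
which proves \eqref{eq:small}.

\emph{Step 3: exact correction.} Let $B$ be good, $u\in B$ and $j\in\mathcal J_B$. Let $s^{u,j}$ be the pod of order $n-1$ with pairs $(u_p,j_p)$, so that $s^{u,j}_u=1$. Let $\phi_{u,j}$ be the density of $(X_u,X_j)$. Define
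\[
 G^{u,j}=\frac{f_u(X_u)\,1\{X_j\in[0,1]^n\}}{\phi_{u,j}(X_u,X_j)},\qquad
 \tilde g_r=\sum_{B\text{ good}}\frac1{|\mathcal J_B|}\sum_{j\in\mathcal J_B}\sum_{u\in B}s^{u,j}_rG^{u,j}.
\]
Being a combination of pods, $\tilde g$ is an $(n-1)$-trade.

Fix $r$, $B$ and $j$, and consider the measure $\sum_{u\in B}s^{u,j}_r\E[G^{u,j};X_r\in dx]$. A nonzero term requires
\[
 r=\{u_p:p\in\mathcal I\}\cup\{j_p:p\notin\mathcal I\}
\]
for some $\mathcal I\subset[n]$. Since $j$ avoids the clusters of $B$, both $\mathcal I$ and $(u_p)_{p\in\mathcal I}$ are determined by $r$. If $\mathcal I=[n]$, then $u=r\in B$ and the measure has density $f_r$. Otherwise the sign $(-1)^{n-|\mathcal I|}$ is common to all terms, and for each $p\notin\mathcal I$ we both sum $f_u$ over $u_p\in U_p$ and integrate out its $p$th argument. The measure is then zero by \eqref{eq:compat}. Averaging over $j$ and summing over $B$ gives
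\begin{equation}\label{eq:exact}
 \E[\tilde g_r\mid X_r]=\E[g_r\mid X_r]\qquad\text{for every }r\in\cR.
\end{equation}

By the definition of $\mathcal J_B$, we have $\phi_{u,j}\geq1/C$ on $[-M-1,M+1]^{2n}$. Hence \eqref{eq:small} gives $|G^{u,j}|\leq C\omega_N$. For fixed $r$, at most $2^nn!\,N^n$ pairs of tuples $(u,j)$ have $s^{u,j}_r\neq0$: choose $\mathcal I$, assign the sites of $r$ to the $n$ positions, and choose the other $n$ entries. Each pair occurs for at most one block, with weight at most $2/N^n$. Therefore
\[
 \varepsilon_N:=\max_r\|\tilde g_r\|_\infty\leq C\omega_N.
\]
Set $h=(g-\tilde g)/(1+\varepsilon_N)$. By \eqref{eq:exact}, this is an $(n-1)$-tilt. Since $-1\leq g_r\leq L-1$, it satisfies $-1\leq h_r\leq L-1$. Also $\max_r\|h_r-g_r\|_\infty\to0$.

\emph{Step 4: the posterior shift.} For $r$ in a good block $B$, \eqref{eq:shift} gives
\[
 D_r-\theta_r=\E[\zeta_r(h_r-g^0_r)\mid X_r]+\E[(\zeta_r-\zeta_B)g^0_r\mid X_r]+\bigl\{\E[\zeta_Bg^0_r\mid X_r]-\theta_r\bigr\}.
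\]
We bound the mean square of each term, uniformly over these $r$. Put $\pi_M=\sup_vP(|Z(v)|>M)$. By conditional Cauchy--Schwarz and independence of $\zeta_r$ and $X_r$, the first is at most
\[
 \E\|T\|^2\,\E(h_r-g^0_r)^2\leq nL^3\pi_M\E\|T\|^2+o(1).
\]
In the second, $\zeta_r-\zeta_B=\E[T\mid X_{r_B}]-\E[T\mid X_r]$. Both sample covariance matrices have eigenvalues at least $\delta$, and corresponding covariances differ by $O(\omega_N)$. The kriging formula thus bounds the second mean square by $C\omega_N^2$.

In the third, $\zeta_Bg^0_r$ is a function of $W^B$ with mean $\theta_r$. For a unit vector $a\in\mathbb R^n$, the variable $a^\top X_r$ has variance at least $\delta$. Its projection on the span of $W^B$ is $a^\top W^B_r$, with variance at most $n\omega_N^2$. Thus \eqref{eq:geb} applies with $\rho^2\leq n\omega_N^2/\delta$, and the third mean square is also at most $C\omega_N^2$.

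For the samples outside good blocks, $\|D_r\|^2$ and $\|\theta_r\|^2$ are at most $L^2\E\|T\|^2$. With Step 1 we obtain
\[
 \limsup_N\avg_r\E\|D_r-\theta_r\|^2\leq C_0\{\pi_M+\beta(\delta)\},
\]
where $C_0$ depends only on $k,n,L$. Letting $M\to\infty$ and $\delta\to0$ sufficiently slowly with $N$ proves \eqref{eq:code}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
The functions $\lambda$ and $\tr\Sigma$ are bounded and symmetric. They are continuous at every tuple with nonsingular covariance, hence $\mu^{\otimes n}$-almost everywhere. The locations of a uniform sample, in random order, converge in law to $\mu^{\otimes n}$. Therefore $\avg_r\lambda_r\to\Lambda$ and $\avg_r\tr\Sigma_r\to V$. The first limit and Theorem~\ref{thm:threshold} give the upper bound in (a). The second says that $\Risk_0(I)\to V$ when $\tau=0$.

Since cluster diameters tend to zero, the same limits hold with each $r\in B$ replaced by $r_B$. The operator $\Sigma_{r_B}-\Cov(\zeta_B)$ is nonnegative with trace $\E\|T-\E[T\mid X]\|^2$, which tends to zero because the candidates become dense in $\mathcal D$. Write the principal component expansion
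\[
 \zeta_B=\sum_{i=1}^{N-n}\lambda_{B,i}^{1/2}\,\xi_{B,i}\,e_{B,i},\qquad \lambda_{B,1}\geq\cdots\geq\lambda_{B,N-n}>0.
\]
The rank is $N-n$ by linear independence of the $H_i$. For each $B$, the $\xi_{B,i}$ are independent standard normal functions of $W^B$. We have shown that the averages over blocks of $\lambda_{B,1}$ and $\E\|\zeta_B\|^2$ tend to $\Lambda$ and $V$, respectively.

For (a), apply the lemma with $L=2$ and $Q_B=1\{\xi_{B,1}>0\}$. Then $|h_r|\leq1$, and $\|\theta_r\|^2=2\lambda_{B,1}/\pi$ for $r\in B$. Hence $\avg_r\|\theta_r\|^2\to2\Lambda/\pi$. Define $q^t$ by \eqref{eq:path}.

For (b), fix $p$ and split the line into $2^p$ intervals of equal standard normal probability. Let $\eta_p$ be the mean squared error of replacing a standard normal variable by its conditional mean given its interval. Martingale convergence gives $\eta_p\to0$. Take $L=2^{p^2}$, and let $Q_B$ record the intervals containing $\xi_{B,1},\ldots,\xi_{B,p}$. Let $\nu_1\geq\nu_2\geq\cdots$ be the eigenvalues of $\Cov(T)$. The min--max principle gives $\lambda_{B,i}\leq\nu_i$, so
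\[
 0\leq\E\|\zeta_B\|^2-\E\bigl\|\E[\zeta_B\mid Q_B]\bigr\|^2\leq\eta_p\E\|T\|^2+\sum_{i>p}\nu_i.
\]
The right side is independent of $N$ and $B$, and tends to zero as $p\to\infty$. Since $\ell(r)$ is equidistributed over $r\in B$, the average of $\|\theta_r\|^2$ over $B$ equals $\E\|\E[\zeta_B\mid Q_B]\|^2$. Apply the lemma for each $p$, and let $p\to\infty$ sufficiently slowly. This gives $(n-1)$-tilts $h\geq-1$ satisfying \eqref{eq:code}, with $\avg_r\|\theta_r\|^2\to V$.

Because $X$ and $-X$ have the same law, $h^-(x)=h(-x)$ is also an $(n-1)$-tilt. Its shift at $X_r=x$ is $-D_r(-x)$, so it satisfies \eqref{eq:code} with $-\theta_r$ in place of $\theta_r$. Set
\[
 q^t=(1+t\kappa h)/|\cR|\quad(t\geq0),\qquad q^t=(1+|t|\kappa h^-)/|\cR|\quad(t<0).
\]

In both constructions, \eqref{eq:shift}, \eqref{eq:code} and Jensen's inequality show that the posterior mean under $q^t$ is $I_r+t\kappa\theta_r+o(1)$. The error is measured in the norm $(\avg_r\E\|\cdot\|^2)^{1/2}$ and is uniform in $t$ and $\tau$. By \eqref{eq:delta},
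\[
 \Delta_{q^t}=(2t-1)\kappa^2\avg_r\|\theta_r\|^2+o(1).
\]
This proves both limits for $\Delta_{q^t}$. With \eqref{eq:ranking}, it also gives the lower bound on $\Gamma_{N,m}$, since an $(n-1)$-tilt is an $m$-tilt. Finally, $\theta_r$ is nonrandom, $\E I_r=0$ and $\E\|I_r\|^2\leq\E\|T\|^2$. Hence \eqref{eq:risk} gives $\Risk_{q^t}(I)-\Risk_0(I)\to0$ uniformly.
\end{proof}

Taking $\kappa$ near one in \eqref{eq:ratio} gives the risk ratios below $\varepsilon$ and above $4-\varepsilon$ stated in the introduction. Under $q^1$, the sample then determines the entire field up to a small mean squared error. Yet its observation law is exactly that of simple random sampling, and the inclusion indicators of any $n-1$ candidates are jointly independent of the field.

\medskip
\noindent\textit{Remark.} For $\tau=0$, the constant $\kappa^2V$ is optimal among mechanisms $q\in\cQ_m$ with $q_r\geq(1-\kappa)/|\cR|$ and $\Risk_q(I)\to V$. Write $q=(1-\kappa)q^0+\kappa q'$. Then $q'\in\cQ_m$ and $\Risk_{q'}(I)\to V$. By \eqref{eq:delta}, the largest improvement on $I$ under $q$ is $\kappa^2$ times that under $q'$, and the latter is at most $\Risk_{q'}(I)$.

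\medskip
For a numerical value, take Brownian motion on $[0,1]$, Lebesgue measure, $a_i=i/N$, $n=2$ and $\tau=0$. Two sites cut the interval into lengths $l_0,l_1,l_2$, on which the residual consists of two Brownian bridges and a Brownian motion, all independent. Thus
\[
 \lambda=\max(l_0,l_1,2l_2)^2/\pi^2,\qquad \tr\Sigma=(l_0^2+l_1^2)/6+l_2^2/2.
\]
Representing the lengths as normalized exponential variables gives $V=5/36$ and
\[
 \Lambda=\frac1{12\pi^2}\Bigl(12-\frac{41}{18}+\frac8{25}\Bigr),\qquad \frac{2\Lambda}{\pi V}\approx0.389.
\]
With $\kappa=1/2$, every selection probability in (a) is between one half and three halves of its uniform value. In the limit, $J$ has about $9.7\%$ less risk than kriging at $t=1$, and about $29\%$ more at $t=-1$.

\section{Arbitrary pairs of predictors}
So far $J$ has been tailored to the mechanism. We now return to a fixed candidate set and compare any two square-integrable predictors $F,F'$. Put
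\[
 c_{r,j}(Y_r)=\ip{H_j}{F'_r-F_r}.
\]
This measures their difference against the interpolation function of site $j$.

We use two facts about the inclusion matrix of $m$-subsets against $n$-subsets of a set with at least $n+m+1$ elements, where $0\leq m<n$. Its rows are linearly independent \citep{gottlieb1966}. Its kernel, which is the space of $m$-trades, is spanned by pods \citep{graver1973,graham1980}.

\begin{theorem}\label{thm:pairs}
Let $m<n$, $N\geq n+m+2$ and $\tau\geq0$. The difference $\Risk_q(F)-\Risk_q(F')$ is constant over $\cQ_m$ if and only if, for every site $j$, there are square-integrable variables $f_{\sigma,j}(Y_\sigma)$, indexed by the $m$-subsets $\sigma$ of $[N]\setminus\{j\}$, such that
\begin{equation}\label{eq:ustat}
 c_{r,j}(Y_r)=\sum_{\sigma\subset r,\ |\sigma|=m}f_{\sigma,j}(Y_\sigma)\quad\text{almost surely, for all }r\not\ni j.
\end{equation}
If this condition fails, the positive mechanisms in $\cQ_m$ realize every value in an open interval around $\Risk_0(F)-\Risk_0(F')$.
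\end{theorem}
\begin{proof}
By \eqref{eq:risk}, a tilt changes the risk difference by $2\mathcal L(h)/|\cR|$, where
\[
 \mathcal L(h)=\sum_j\sum_r\E[h_rX_jc_{r,j}].
\]
Every sufficiently small multiple of a tilt, of either sign, defines a positive mechanism. It is therefore enough to show that $\mathcal L$ vanishes on all $m$-tilts exactly when \eqref{eq:ustat} holds.

Assume \eqref{eq:ustat}, and put $\tilde c_{r,j}=\sum_{\sigma\subset r\setminus\{j\}}f_{\sigma,j}$ for every $r$. The trade condition gives $\sum_rh_r\tilde c_{r,j}=0$. The variable $X_j(c_{r,j}-\tilde c_{r,j})$ is zero when $j\notin r$, and is an integrable function of $(X_r,\epsilon)$ when $j\in r$. Since $\E[h_r\mid X_r,\epsilon]=0$, we obtain $\mathcal L(h)=0$.

Conversely, suppose that $\mathcal L=0$. Fix $j$, and put $\Omega=[N]\setminus\{j\}$ and $c_r=c_{r,j}$. Let $s$ be an $m$-trade supported on samples contained in $\Omega$. With $\psi$ as in the proof of Theorem~\ref{thm:threshold} and any $G\in C_c^\infty(\mathbb R^\Omega)$, the formula
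\[
 h_r(x)=s_r\,x_j\psi(x_j)G(x_\Omega)/\phi_K(x)
\]
defines a tilt. In $\mathcal L(h)$, the terms for sites other than $j$ vanish on integrating over $x_j$. What remains is a positive multiple of
\[
 \int G(x_\Omega)\,\E\Bigl[\sum_rs_rc_r(Y_r)\Bigm|X_\Omega=x_\Omega\Bigr]dx_\Omega.
\]
Since $G$ is arbitrary, the conditional expectation is zero almost everywhere. It follows that
\begin{equation}\label{eq:orth}
 \sum_{r\subset\Omega}s_rc_r(y_r)=0\quad\text{for almost every }y\in\mathbb R^\Omega.
\end{equation}
This is immediate for $\tau=0$. For $\tau>0$, multiply the left side by $\exp\{-|y|^2/(2\tau^2)\}$. The two-sided Laplace transform of the product converges absolutely and vanishes almost everywhere. By convexity and continuity it does so everywhere, and uniqueness of Laplace transforms gives \eqref{eq:orth}. Using a finite basis, we may take one null set for all trades $s$.

We now apply the anchored decomposition of a multivariate function \citep{kuo2010}. Regard each $c_r$ as a function on $\mathbb R^\Omega$. By Fubini's theorem, choose $z$ such that, for every $\gamma\subset\Omega$, \eqref{eq:orth} holds at $(y_\gamma,z_{\Omega\setminus\gamma})$ for almost every $y$. Define
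\[
 c^\gamma_r(y_\gamma)=\sum_{\gamma'\subset\gamma}(-1)^{|\gamma\setminus\gamma'|}c_r(y_{\gamma'},z_{\Omega\setminus\gamma'}).
\]
Then $c_r^\gamma=0$ unless $\gamma\subset r$, and $c_r=\sum_{\gamma\subset r}c^\gamma_r$. For each $\gamma$, the vector $(c^\gamma_r)_r$ is almost everywhere orthogonal to every $m$-trade on $\Omega$.

Suppose that $|\gamma|>m$ and $r\supset\gamma$. Pair $m+1$ sites of $\gamma$ with $m+1$ sites of $\Omega\setminus r$, and keep the rest of $r$ fixed. The only sample of this pod that contains $\gamma$ is $r$. Hence $c^\gamma_r=0$.

Suppose instead that $|\gamma|=p\leq m$. A pod of order $m-p$ on the $(n-p)$-subsets of $\Omega\setminus\gamma$ uses $n+m+1-2p$ sites, and so leaves at least $p$ sites of $\Omega\setminus\gamma$ unused. Pair the sites of $\gamma$ with $p$ of these. The result is a pod of order $m$, whose samples containing $\gamma$ are the unions of $\gamma$ with the samples of the smaller pod, with the same signs. Thus the vector $r\setminus\gamma\mapsto c^\gamma_r$ is orthogonal to every pod of order $m-p$, and lies in the row space of the corresponding inclusion matrix. That is,
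\[
 c^\gamma_r(y_\gamma)=\sum_{\gamma\subset\sigma\subset r,\ |\sigma|=m}f^\gamma_\sigma(y_\gamma),
\]
where the $f^\gamma_\sigma$ can be chosen as fixed linear combinations of the $c_r^\gamma$. Setting $f_{\sigma,j}=\sum_{\gamma\subset\sigma}f^\gamma_\sigma$ gives \eqref{eq:ustat}. Finally, independence of the rows of the inclusion matrix makes each $f_{\sigma,j}$ a fixed linear combination of the $c_r$. It is therefore square-integrable.
\end{proof}

Site inclusion probabilities thus identify the risk difference between two predictors that are sums of single-site terms, such as two inverse-probability-weighted kernel smoothers. They need not identify the risk of kriging itself. In the Brownian example with $N\geq5$, take $F=0$, whose risk is known, and $F'=I$. Here $H_1$ is supported on $[0,a_2]$. For $r\not\ni1$, it follows that $c_{r,1}$ is a fixed positive multiple of $X_{\min r}/a_{\min r}$. Condition \eqref{eq:ustat} with $m=1$ would require $c_{23,1}+c_{45,1}=c_{24,1}+c_{35,1}$, or $X_4/a_4=X_3/a_3$, which fails almost surely.

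\section{Scope and implications}
The two-point argument of \citet{shirota2026} applies to the families in Theorems~\ref{thm:threshold} and~\ref{thm:dense}. Any rule that chooses between $I$ and $J$ from independent replicates of $(R,Y_R)$ has the same distribution at $t=1$ and $t=-1$. It therefore errs with probability at least $1/2$ at one of them. Theorem~\ref{thm:dense} shows that the cost of this error can be comparable to the kriging variance. It also shows that, for dense candidates, adding joint inclusion probabilities of orders $2,\ldots,n-1$ does not reduce the limiting largest gap.

These are worst-case statements. The mechanisms of Section~\ref{sec:dense} vary rapidly between neighboring sites, and we do not propose them as models of how monitoring networks are built. Smoothness in location or a parametric selection model may narrow the ambiguity. The limit in Theorem~\ref{thm:dense} holds for fixed $n$, and we give no rate in $N$. Theorem~\ref{thm:pairs} concerns the value of a risk difference. When \eqref{eq:ustat} fails, a tie under simple random sampling can be broken in either direction, but a sufficiently large difference may keep its sign throughout $\cQ_m$.

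\begingroup
\raggedright
\endgroup
\end{document}
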